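\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bigO}{{\mathcal O}}
\newcommand{\acal}{{\mathcal A}}
\newcommand{\ee}{{\mathbf e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A short proof of the Liechty--Wang relation between two Lax systems for the homogeneous Painlev\'e II equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liechty and Wang expressed the six canonical solutions of the $4\times4$ tacnode system as integral transforms of solutions of the $2\times2$ Flaschka--Newell system. We give a short proof of their formulas, for any solution of the homogeneous Painlev\'e II equation away from its poles. The analytic part is a single estimate on three straight half-lines, and it also proves that the canonical solutions exist. The formulas hold for all positive values of the parameters $r_1,r_2$ of the system, in sectors that depend on $r_1/r_2$. The sectors of the original statement are admissible when $\sqrt2-1<r_1/r_2<\sqrt2+1$. Outside the closure of this interval those sectors require a correction to the formulas, which we compute.
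\end{abstract}

\section{Introduction and statement of results}

This note concerns two linear systems attached to the homogeneous Painlev\'e II equation
\begin{equation}\label{PII}
 q''(\sigma)=\sigma q(\sigma)+2q(\sigma)^3 .
\end{equation}
The first, of size $2\times2$, is due to Flaschka and Newell \cite{FN}. The second, of size $4\times4$, describes nonintersecting Brownian paths near a tacnode \cite{DKZ,Del} and a critical regime of the two-matrix model \cite{DG}. Liechty and Wang \cite[Theorem 1.4]{LW} showed that the canonical solutions of the second system are Laplace-type transforms of solutions of the first. Our purpose is to prove this theorem more simply. Apart from elementary complex analysis, we use only the classical facts \eqref{stokes} and \eqref{yasy} about the $2\times2$ system.

Throughout, $q$ is a fixed solution of \eqref{PII} and $\sigma$ is not one of its poles. The functions $q$, $q'$ and $u=(q')^2-\sigma q^2-q^4$ are evaluated at $\sigma$. We write $\sigma_3=\diag(1,-1)$, and $\ee_1,\ee_2$ for the standard basis of $\C^2$.

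\subsection{The $2\times2$ system}

The spectral equation of the Flaschka--Newell pair is
\begin{equation}\label{FN}
 \frac{dy}{d\zeta}=
 \begin{pmatrix}
 -i(4\zeta^2+\sigma+2q^2)&4\zeta q+2iq'\\
 4\zeta q-2iq'&i(4\zeta^2+\sigma+2q^2)
 \end{pmatrix}y .
\end{equation}
Put $\vartheta=\frac43\zeta^3+\sigma\zeta$, and let $\Sigma_k$ be the ray $\arg\zeta=(2k-1)\pi/6$, oriented outward. We recall the following from \cite{FN} and \cite[Section 5.0]{FIKN}, in the normalization used in \cite{LW}. There are entire vector solutions $y_k=y_{k+6}$ of \eqref{FN} and Stokes multipliers $t_k=t_{k+3}$, $k\in\Z$, such that
\begin{equation}\label{stokes}
 y_{k+1}=y_{k-1}+t_ky_k,\qquad t_1+t_2+t_3+t_1t_2t_3=0 .
\end{equation}
As $\zeta\to\infty$ in any closed subsector of $|\arg\zeta-(2k-1)\pi/6|<\pi/2$,
\begin{equation}\label{yasy}
 y_k=\left(I+\frac1{2i\zeta}\begin{pmatrix}u&q\\-q&-u\end{pmatrix}
 +\frac{Y_2}{\zeta^2}+\bigO(\zeta^{-3})\right)e^{-i\vartheta\sigma_3}\ee_\ell,
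 \qquad \ell=\begin{cases}1,&k\text{ even},\\2,&k\text{ odd},\end{cases}
\end{equation}
where the matrix $Y_2$ does not depend on $k$. In the notation of \cite{LW}, $y_k$ is the column shared by $\Psi^{(k-1)}$ and $\Psi^{(k)}$.

\subsection{The $4\times4$ system}

Let $r_1,r_2>0$ and $s_1,s_2,\tau\in\C$. Set $R=\diag(r_1,r_2)$ and
\begin{equation}\label{params}
\begin{gathered}
 C=(r_1^{-2}+r_2^{-2})^{1/3},\qquad
 \kappa=\frac{r_1^2-r_2^2}{r_1^2+r_2^2},\qquad
 \sigma=\frac2C\left(\frac{s_1}{r_1}+\frac{s_2}{r_2}-\frac{2\tau^2}{r_1^2+r_2^2}\right),\\
 \gamma=\exp\left(\frac{\frac83\kappa\tau^3-4(r_1s_1-r_2s_2)\tau}{r_1^2+r_2^2}\right).
\end{gathered}
\end{equation}
We also use the abbreviations
\[
 h_\ell=s_\ell^2-\frac uC,\qquad
 H=\frac{h_1}{r_1^2}+\frac{h_2}{r_2^2},\qquad
 d=\frac{q}{C\sqrt{r_1r_2}},\qquad
 f=\sqrt{r_1r_2}\left(Cq'-\frac{qH}{C}\right).
\]
The spectral equation of the $4\times4$ Lax system \cite[(1.18a)--(1.20)]{LW} is
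\begin{equation}\label{ODE}
 \frac{dM}{dz}=UM,\qquad U=\begin{pmatrix}U^{11}&iR\\U^{21}&U^{22}\end{pmatrix},
\end{equation}
with blocks
\begin{gather*}
 U^{11}=\begin{pmatrix}\tau-h_1&r_2d/\gamma\\-\gamma r_1d&h_2-\tau\end{pmatrix},\qquad
 U^{22}=\begin{pmatrix}\tau+h_1&r_1d/\gamma\\-\gamma r_2d&-\tau-h_2\end{pmatrix},\\
 U^{21}=i\begin{pmatrix}
 r_1z-2s_1+(h_1^2-q^2/C^2)/r_1&f/\gamma\\
 \gamma f&-r_2z-2s_2+(h_2^2-q^2/C^2)/r_2
 \end{pmatrix}.
\end{gather*}
Its solutions are normalized at infinity by comparison with
\begin{multline*}
 \acal(z)=\diag\big((-z)^{-\frac14},z^{-\frac14},(-z)^{\frac14},z^{\frac14}\big)
 \frac1{\sqrt2}\begin{pmatrix}1&0&-i&0\\0&1&0&i\\-i&0&1&0\\0&i&0&1\end{pmatrix}\\
 \times\diag\big(e^{-\theta_1+\tau z},e^{-\theta_2-\tau z},e^{\theta_1+\tau z},e^{\theta_2-\tau z}\big).
\end{multline*}
Here $\theta_1=\frac23r_1(-z)^{3/2}+2s_1(-z)^{1/2}$ and $\theta_2=\frac23r_2z^{3/2}+2s_2z^{1/2}$, with principal branches. Let $\acal^+$ be the continuation of $\acal$ from the upper half-plane to $-\pi/2<\arg z<3\pi/2$, and $\acal^-$ its continuation from the lower half-plane to $\pi/2<\arg z<5\pi/2$.

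Up to sign, the columns of $\acal^\pm$ belong to a single sequence, and this will let us treat all sectors together. From now on, powers of $z$ are taken on the Riemann surface of the logarithm. To each $k\in\Z$ we attach
\begin{equation}\label{parity}
 \eps=(-1)^k,\qquad \lambda=-e^{-k\pi i/2}z^{1/2},\qquad
 (r,\tilde r,s,\ee)=\begin{cases}(r_2,r_1,s_2,\ee_2),&k\text{ even},\\(r_1,r_2,s_1,\ee_1),&k\text{ odd},\end{cases}
\end{equation}
so that $\lambda^2=\eps z$, and we define
\begin{equation}\label{wk}
 w_k=\varphi_k\begin{pmatrix}\ee\\-i\lambda\ee\end{pmatrix},\qquad
 \varphi_k=\frac{e^{-k\pi i/4}}{\sqrt2\,z^{1/4}}
 \exp\Big[\eps\Big(\tfrac23r\lambda^3+2s\lambda-\tau z\Big)\Big].
\end{equation}
Then
\begin{equation}\label{Aw}
 w_{k+4}=-w_k,\qquad
 \acal^+=(w_{-1},w_0,w_1,-w_2),\qquad
 \acal^-=(-w_3,w_6,-w_5,w_4).
\end{equation}
To check this, read $-z$ as $e^{-\pi i}z$ in both matrices, and read the principal powers of $z$ in $\acal^-$ as powers of $e^{-2\pi i}z$.

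\subsection{Main results}

We write the transform of \cite{LW} in the variable $\mu=2i\zeta/C-\kappa\tau$. Let
\begin{equation}\label{P}
 P_1(\mu)=\frac{(\mu-\tau)^3}{3r_1^2}-\frac{2s_1}{r_1}(\mu-\tau),\qquad
 P_2(\mu)=-\frac{(\mu+\tau)^3}{3r_2^2}+\frac{2s_2}{r_2}(\mu+\tau),
\end{equation}
and let $\gamma_\ell=e^{P_\ell(-\kappa\tau)}$. From \eqref{params} we get $\gamma_2/\gamma_1=\gamma$ and $P_2'-P_1'=C(4\zeta^2+\sigma)=2i\,d\vartheta/d\mu$. Hence we may define
\begin{equation}\label{W}
 G=\frac{e^{P_1+i\vartheta}}{\gamma_1}=\frac{e^{P_2-i\vartheta}}{\gamma_2},\qquad
 W_k=G\,\diag\Big(\frac{\gamma_1}{\sqrt{r_1}},\frac{\gamma_2}{\sqrt{r_2}}\Big)y_k,\qquad
 T=\begin{pmatrix}I\\(iR)^{-1}(\mu-U^{11})\end{pmatrix},
\end{equation}
and then
\begin{equation}\label{n}
 L_k(z)=\frac1{i\sqrt{2\pi}}\int_{\zeta\in\Sigma_k}e^{z\mu}\,TW_k\,d\mu,\qquad
 n^{(k)}=L_{1-k}+t_{2-k}L_{2-k}-L_{3-k}.
\end{equation}
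By \eqref{yasy}, $W_k=\bigO(e^{P_\ell})=\bigO(e^{-c|\mu|^3})$ on $\Sigma_k$ for some $c>0$. Thus $L_k$ and $n^{(k)}=n^{(k+6)}$ are entire.

\begin{rem}
These are the functions $n^{(k)}$ of \cite[(1.39)]{LW}. Indeed $\gamma_1,\gamma_2,G$ agree with (1.33)--(1.34) there, and $T$ and the shift in $\mu$ absorb the matrix (1.37). We have corrected two misprints in the arXiv version, whose numbering we follow. A factor $\sigma$ is missing from $u$ in (1.23), and $g^{(2j+1)}$ in (1.40) should use the second column of $\Psi^{(-2j)}$.
\end{rem}

The first proposition is algebraic, and its content is that of \cite[Proposition 1.2 and (1.42)]{LW} for these functions. The second contains all of the analysis.

\begin{prop}\label{prop:alg}
Each $n^{(k)}$ solves \eqref{ODE}, and
\begin{equation}\label{rel}
 n^{(k-1)}+t_{-k}n^{(k)}+(1+t_{-k}t_{2-k})n^{(k+1)}-t_{2-k}n^{(k+2)}+n^{(k+3)}=0 .
\end{equation}
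\end{prop}

\begin{prop}\label{prop:asy}
There is a $4\times4$ matrix $E$, independent of $z$ and $k$, such that
\begin{equation}\label{nasy}
 n^{(k)}(z)=\Big(I+\frac Ez\Big)w_k(z)+\bigO\Big(\frac{\varphi_k(z)}{z}\Big)
\end{equation}
as $z\to\infty$, uniformly in the closed sector $|\arg z-k\pi/3|\le2\pi/3$.
\end{prop}

For $j=0,\dots,5$ and $0<\delta<\pi/3$, put
\[
 \Omega_j(\delta)=\Big\{z:-\delta<\arg z-\frac{j\pi}3<\frac{2\pi}3-\delta\Big\},\qquad
 \delta_j=\begin{cases}\frac23\arctan(r_2/r_1),&j\text{ even},\\[2pt]
 \frac23\arctan(r_1/r_2),&j\text{ odd}.\end{cases}
\]

\begin{theo}\label{main}
Let $q$ be any solution of \eqref{PII}, with Stokes multipliers $(t_1,t_2,t_3)$. Let $r_1,r_2>0$ and $s_1,s_2,\tau\in\C$ be such that the point $\sigma$ in \eqref{params} is not a pole of $q$. Let $j\in\{0,\dots,5\}$ and $0<\delta<\pi/3$, with $\delta\ne\delta_j$. Then \eqref{ODE} has exactly one $4\times4$ solution $M^{(j)}$ such that, uniformly as $z\to\infty$ in $\Omega_j(\delta)$,
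\begin{equation}\label{Masy}
 M^{(j)}(z)=\begin{cases}
 (I+\bigO(z^{-1}))\acal^+(z),&j=0,1,2,\\
 (I+\bigO(z^{-1}))\acal^-(z),&j=3,4,5.\end{cases}
\end{equation}

\textup{(a)} If $\delta<\delta_j$, it is given by the formula of Liechty and Wang:
\begin{equation}\label{formulas}
\begin{aligned}
 M^{(0)}&=\big(n^{(5)}+t_3n^{(0)},n^{(0)},n^{(1)},-n^{(2)}\big),&
 M^{(1)}&=\big(-n^{(3)},n^{(0)}+t_2n^{(1)},n^{(1)},-n^{(2)}\big),\\
 M^{(2)}&=\big(-n^{(3)},-n^{(4)},n^{(1)}+t_1n^{(2)},-n^{(2)}\big),&
 M^{(3)}&=\big(-n^{(3)},-n^{(2)}-t_3n^{(3)},-n^{(5)},n^{(4)}\big),\\
 M^{(4)}&=\big(-n^{(3)}-t_2n^{(4)},n^{(0)},-n^{(5)},n^{(4)}\big),&
 M^{(5)}&=\big(n^{(1)},n^{(0)},-n^{(5)},n^{(4)}+t_1n^{(5)}\big).
\end{aligned}
\end{equation}

\textup{(b)} If $\delta>\delta_j$, two columns in \eqref{formulas} change. The column $\pm(n^{(j-1)}+t_{-j}n^{(j)})$ becomes $\pm n^{(j-1)}$, and the column $\pm n^{(j+2)}$ becomes $\pm(n^{(j+2)}-t_{-j}n^{(j+1)})$.
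\end{theo}

\begin{rem}\label{rem:sectors}
Theorem 1.4 of \cite{LW} asserts \eqref{formulas} with $\delta=\pi/12$ for all $r_1,r_2>0$. These sectors were taken from the case $r_1=r_2$ treated in \cite{DG}, but half of the Stokes rays move with $r_1/r_2$. Since $\tan(\pi/8)=\sqrt2-1$, part (a) gives the statement exactly as printed when $\sqrt2-1<r_1/r_2<\sqrt2+1$.

The condition $\delta<\delta_j$ is needed whenever $t_{-j}\ne0$. If $\delta>\delta_j$, the matrices in (a) and (b) differ, so by uniqueness the printed formula fails. An example is $M^{(0)}$ with $\delta=\pi/12$ and $r_1=3r_2$ for the Hastings--McLeod solution, $(t_1,t_2,t_3)=(1,0,-1)$. If $\delta=\delta_j$, both matrices satisfy \eqref{Masy} on every closed subsector, by \eqref{good} below.

For all $r_1,r_2>0$, part (a) with a small $\delta$ shows that the matrices \eqref{formulas} satisfy \eqref{Masy} for $j\pi/3\le\arg z\le(j+1)\pi/3$. The Riemann--Hilbert problem 1.5 of \cite{LW} asks for no more than this, so it is unaffected.
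\end{rem}

\subsection{Relation to earlier proofs}

For the Hastings--McLeod solution, Kuijlaars \cite{Kui}, extending Delvaux \cite{Del}, constructed six recessive solutions of \eqref{ODE} from Airy resolvents. He then assembled them using the known jumps of the tacnode Riemann--Hilbert problem. Laplace transforms between other Painlev\'e Lax pairs appear in \cite{JKT}. The effect of the Fourier--Laplace transform on Stokes data is described in general by Mochizuki \cite{Moc}; see also \cite{DH}. None of these results is used below.

For general $q$, the only earlier proof of \eqref{formulas} that we know is the one in \cite{LW}. It takes the existence of $M^{(j)}$ from \cite[Lemma 5.2]{DG}. It then derives eighteen asymptotic formulas, on contours built from a study of the level curves and gradient flow of the phase, and identifies the columns from dominance tables. We keep from that proof the transform, the relation \eqref{rel}, the centering of the cubic phase, and the observation that the middle integral in \eqref{n} is negligible.

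The simplification is that straight contours suffice. On the vertical line through the saddle point, the modulus of the Airy integrand is exactly Gaussian. This device is classical for the Airy function itself \cite{Cop}. We attach the third leg to that line as a half-line of slope $\pm\tan(\pi/6)$, on which $|e^{z\mu}|$ does not increase. One computation then covers every $k$, in a closed sector of opening $4\pi/3$. That sector is wide enough for \eqref{Masy} to be verified directly from \eqref{rel}, so no asymptotic theory of the $4\times4$ system is needed.

\subsection*{Organization of the paper}

Sections \ref{sec:alg} and \ref{sec:asy} establish Propositions \ref{prop:alg} and \ref{prop:asy}, independently of each other. Section \ref{sec:main} combines them to obtain Theorem \ref{main}.

\section{Proof of Proposition \ref{prop:alg}}\label{sec:alg}

Put $g=\gamma^{-1}\sqrt{r_2/r_1}$. By \eqref{FN} and \eqref{W}, each $W_k$ satisfies
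\[
 \frac{dW_k}{d\mu}=BW_k,\qquad
 B=\begin{pmatrix}P_1'-Cq^2&Cg\,(q'-2i\zeta q)\\-Cg^{-1}(q'+2i\zeta q)&P_2'+Cq^2\end{pmatrix}.
\]
Since $(\mu-\tau)/r_1^2+(\mu+\tau)/r_2^2=2iC^2\zeta$, matrix multiplication gives
\[
 R^{-1}(\mu-U^{22})R^{-1}(\mu-U^{11})=
 \begin{pmatrix}
 \dfrac{(\mu-\tau)^2-h_1^2}{r_1^2}-\dfrac{q^2}{C^2r_2^2}&\dfrac{gq}{C}(H-2iC^2\zeta)\\[10pt]
 \dfrac{q}{gC}(H+2iC^2\zeta)&\dfrac{(\mu+\tau)^2-h_2^2}{r_2^2}-\dfrac{q^2}{C^2r_1^2}
 \end{pmatrix}.
\]
Adding $-iR^{-1}U^{21}$ removes $h_1,h_2,H$ and leaves $\sigma_3(z+B)$. Therefore
\[
 \Big(\frac{\partial}{\partial z}-U\Big)\big(e^{z\mu}TW_k\big)
 =\begin{pmatrix}0\\-iR\sigma_3(z+B)e^{z\mu}W_k\end{pmatrix}
 =\frac{\partial}{\partial\mu}\begin{pmatrix}0\\-iR\sigma_3e^{z\mu}W_k\end{pmatrix}.
\]
So $L_k'-UL_k$ is a boundary term at $\zeta=0$. The three boundary terms coming from $n^{(k)}$ cancel, because \eqref{stokes} gives
\begin{equation}\label{balance}
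 W_{1-k}+t_{2-k}W_{2-k}-W_{3-k}=0 .
\end{equation}
Hence $n^{(k)}$ solves \eqref{ODE}.

For $k=0$, the five functions in \eqref{rel} are, in order,
\[
 L_2+t_3L_3-L_4,\quad L_1+t_2L_2-L_3,\quad L_0+t_1L_1-L_2,\quad
 L_5+t_3L_0-L_1,\quad L_4+t_2L_5-L_0 .
\]
The left side of \eqref{rel} is thus $(t_1+t_2+t_3+t_1t_2t_3)L_1=0$. For other $k$, subtract $k$ from every subscript. This only permutes $t_1,t_2,t_3$ in the last expression. \qed

\section{Proof of Proposition \ref{prop:asy}}\label{sec:asy}

Fix $k$ and use the notation \eqref{parity}. Let $(P,\tilde P)$ be $(P_2,P_1)$ for even $k$ and $(P_1,P_2)$ for odd $k$. Then $W_{1-k}$ and $W_{3-k}$ carry the exponential $e^P$, while $W_{2-k}$ carries $e^{\tilde P}$. Put
\[
 \omega=e^{k\pi i/3},\qquad x=z/\omega,\qquad \eta=\mu+\eps\tau,\qquad \nu=-\omega\eta ,
\]
where $\arg x=\arg z-k\pi/3\in[-2\pi/3,2\pi/3]$. We take $|z|$ large. All estimates are uniform in $\arg x$, and $c$ denotes a positive constant. By \eqref{P},
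\begin{equation}\label{F}
 F(\nu):=z\mu+P=-\eps\tau z+\frac1{r^2}\Big(\frac{\nu^3}3-\nu_0^2\nu\Big),\qquad
 \tilde P=-\frac{\nu^3}{3\tilde r^2}+\bigO(1+|\nu|^2),
\end{equation}
where the saddle point is
\[
 \nu_0=-\omega\eta_0,\qquad \eta_0=r\lambda\Big(1+\frac{2s}{r\lambda^2}\Big)^{1/2}.
\]
Since $-\omega\lambda=x^{1/2}$, we have $\nu_0=rx^{1/2}(1+\bigO(z^{-1}))$. Thus $p:=\Re\nu_0$ is positive and comparable to $|z|^{1/2}$. On the vertical line $\Re\nu=p$ we have the exact formula
\begin{equation}\label{gauss}
 F(\nu_0+i\xi)=F(\nu_0)-\frac{\nu_0\xi^2}{r^2}-\frac{i\xi^3}{3r^2},\qquad \xi\in\R .
\end{equation}

\subsection{Step 1: The contour}

In the $\nu$-plane, the rays $\Sigma_{1-k},\Sigma_{2-k},\Sigma_{3-k}$ leave a common vertex in the directions $-\pi/3$, $0$, $\pi/3$. The expansion \eqref{yasy} of each integrand is valid at angles less than $\pi/2$ from its ray. By \eqref{balance} and Cauchy's theorem, we may translate the vertex to $\nu=p$ without changing $n^{(k)}$.

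Next we turn the outer legs about $p$ to the directions $-\pi/2$ and $\pi/2$. In the regions swept out, $\nu=X+iY$ has $X\ge p$, and $|Y|\ge X$ once $|\nu|$ is large. So $\Re\nu^3=X(X^2-3Y^2)\le-p|\nu|^2$ there, and \eqref{F} justifies the rotation. Together the outer legs now form the line $\Re\nu=p$, traversed downward.

For the middle leg, let $\nu=p+ve^{i\psi}$ with $v\ge0$ and $|\psi|\le\pi/6$. Then
\[
 \Re\nu^3=p^3+3p^2v\cos\psi+3pv^2\cos2\psi+v^3\cos3\psi\ \ge\ p^3+2p^2v\cos\psi+pv^2=p|\nu|^2 .
\]
As $p$ is large, \eqref{F} gives
\begin{equation}\label{small}
 |TW_{2-k}|\le e^{-cp|\nu|^2}
\end{equation}
throughout this sector. We may therefore turn the middle leg to the direction $\psi=-\pi/6$ if $\arg x\ge0$, and to $\psi=\pi/6$ if $\arg x<0$.

\subsection{Step 2: The middle leg}

Our choice gives $|\arg x+\psi|\le\pi/2$. Since $z\mu=-x\nu-\eps\tau z$, the modulus of $e^{z\mu}$ on this leg is largest at $\nu=p$. At that point $\Re P=p^3/(3r^2)+\bigO(p)>0$. Hence on the whole leg
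\[
 |e^{z\mu}|\le|e^{F(p)}|\le|e^{F(\nu_0)}|,
\]
where the second inequality comes from \eqref{gauss}. By \eqref{small}, the middle leg contributes $\bigO(e^{F(\nu_0)-cp^3})$ to $n^{(k)}$.

\subsection{Step 3: The vertical line}

Let $W$ stand for $W_{1-k}$ below $p$ and for $W_{3-k}$ above $p$. By \eqref{yasy} and \eqref{W}, uniformly on the line,
\[
 W=\frac{e^P}{\sqrt r}\Big(I+\frac K\mu+\frac{K_2}{\mu^2}+\bigO(\mu^{-3})\Big)\ee,\qquad
 K=\frac1C\begin{pmatrix}u&gq\\-q/g&-u\end{pmatrix}=U^{11}-\diag(\tau-s_1^2,\ s_2^2-\tau),
\]
where again $g=\gamma^{-1}\sqrt{r_2/r_1}$, and $K_2$ is a constant matrix independent of $k$. It follows that
\[
 TW=\frac{e^P}{\sqrt r}\big(a(\eta)+\bigO(\eta^{-2})\big),\qquad
 a(\eta)=\begin{pmatrix}\ee\\ \frac1{ir}(\eta-\eps s^2)\ee\end{pmatrix}+\frac{a_*}{\eta},
\]
with a constant vector $a_*$ that depends only on the parity of $k$. On the line we have $\eta=\eta_0-i\xi/\omega$ and $|\eta|\ge p$. So, for a constant vector $a_{**}$,
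\[
 a(\eta)+\bigO(\eta^{-2})=a(\eta_0)+\xi a_{**}+\bigO\big((1+|\xi|)p^{-2}\big).
\]

We integrate this against $Q(\xi)=e^{-\nu_0\xi^2/r^2-i\xi^3/(3r^2)}$, whose modulus is $e^{-p\xi^2/r^2}$. Odd integrands contribute nothing. Using $\cos t=1+\bigO(t^2)$ and $\sin t=\bigO(t)$ for real $t$, we get
\[
 \int_\R Q\,d\xi=r\sqrt{\frac{\pi}{\nu_0}}+\bigO(p^{-7/2}),\qquad
 \int_\R\xi Q\,d\xi=\bigO(p^{-5/2}),\qquad
 \int_\R(1+|\xi|)|Q|\,d\xi=\bigO(p^{-1/2}).
\]
Now $a(\eta_0)=\bigO(p)$ and $d\mu=-i\,d\xi/\omega$, with $\xi$ running from $+\infty$ to $-\infty$. Together with Step 2, this gives
\begin{equation}\label{saddle}
 n^{(k)}=\frac{e^{F(\nu_0)}}{\omega}\sqrt{\frac r{2\nu_0}}\,\big(a(\eta_0)+\bigO(z^{-1})\big).
\end{equation}

It remains to expand in $1/\lambda$. We have $F(\nu_0)=\eps\big(2\eta_0^3/(3r^2)-\tau z\big)$ and $\omega^{-1}x^{-1/4}=e^{-k\pi i/4}z^{-1/4}$. So the scalar factor in \eqref{saddle} equals $\varphi_k\chi$, where
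\[
 \chi=\Big(1+\frac{2s}{r\lambda^2}\Big)^{-1/4}
 \exp\Big[\eps\Big(\frac{2\eta_0^3}{3r^2}-\frac23r\lambda^3-2s\lambda\Big)\Big]
 =1+\frac{\eps s^2}{r\lambda}+\bigO(\lambda^{-2}).
\]
The lower block of $a(\eta_0)$ is $-i(\lambda-\eps s^2/r)\ee+\bigO(\lambda^{-1})$, and multiplication by $\chi$ cancels its constant term. Both $\chi$ and $a(\eta_0)$ are Laurent series in $\lambda$, convergent for large $|\lambda|$, whose coefficients depend only on the parity of $k$. Hence
\[
 n^{(k)}=w_k+\varphi_k\Big(\frac{b_\eps}{\lambda}+\bigO(z^{-1})\Big)
\]
for two constant vectors $b_{+1},b_{-1}\in\C^4$. Let $E$ be the matrix with columns $(0,0,-ib_{-1},ib_{+1})$. Then $Ew_k/z=\varphi_k\eps\lambda b_\eps/z=\varphi_kb_\eps/\lambda$, which proves \eqref{nasy}. \qed

\section{Proof of Theorem \ref{main}}\label{sec:main}

Fix $j$, and let $r,\tilde r$ be given by \eqref{parity} with $k=j$. Write
\[
 n_l=n^{(j+l)},\qquad t=t_{-j},\qquad
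 \phi=\frac32\Big(\arg z-\frac{j\pi}3\Big),\qquad
 \alpha=\frac32\delta_j=\arctan\frac r{\tilde r},\qquad \beta=\frac32\delta .
\]
Then $\alpha,\beta\in(0,\pi/2)$, and $\Omega_j(\delta)$ is the sector $-\beta<\phi<\pi-\beta$. By \eqref{wk},
\[
 \log|\varphi_{j+l}|=\tfrac23|z|^{3/2}\rho_l(\phi)+\bigO(z),\qquad
 \rho_0=-r\cos\phi,\quad \rho_1=-\tilde r\sin\phi,\quad \rho_{l+2}=-\rho_l .
\]
Say that a function has \emph{type $l$} on an interval if it equals the right side of \eqref{nasy} with $k=j+l$, uniformly for $\phi$ in compact subsets of the interval. Proposition \ref{prop:asy} says that $n_l$ has type $l$ for $|\phi-l\pi/2|\le\pi$. On an interval where $\rho_m<\rho_l$, adding a multiple of a function of type $m$ preserves type $l$.

\medskip\noindent\emph{The columns.}
Both $n_0$ and $n_1$ have their own types on all of $[-\pi/2,\pi]$. For the other two columns we use \eqref{rel} with $k=j$ and with $k=j-1$:
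\[
 n_{-1}+tn_0\in-n_3+\spn(n_1,n_2),\qquad
 n_2-tn_1\in-n_{-2}+\spn(n_{-1},n_0).
\]
We have $\rho_3>0\ge\max(\rho_1,\rho_2)$ on $[\pi/2,\pi)$, and $\rho_{-2}>0\ge\max(\rho_{-1},\rho_0)$ on $(-\pi/2,0]$. Since $w_{k+4}=-w_k$, Proposition \ref{prop:asy} yields
\[
\begin{array}{lll}
 \text{type }-1:\quad& n_{-1}\ \text{ on }(-\pi/2,\pi/2],& n_{-1}+tn_0\ \text{ on }[\pi/2,\pi);\\[3pt]
 \text{type }2:& n_2-tn_1\ \text{ on }(-\pi/2,0],\qquad& n_2\ \text{ on }[0,\pi).
\end{array}
\]
The two functions in each row are interchangeable on $(-\alpha,\pi-\alpha)$, because there
\[
 \rho_{-1}-\rho_0=\rho_2-\rho_1=\sqrt{r^2+\tilde r^2}\,\sin(\phi+\alpha)>0 .
\]
Consequently the columns of each of the matrices
\begin{equation}\label{good}
\begin{aligned}
 &(n_{-1}+tn_0,\ n_0,\ n_1,\ n_2)&&\text{on }(-\alpha,\pi),\\
 &(n_{-1},\ n_0,\ n_1,\ n_2-tn_1)&&\text{on }(-\pi/2,\pi-\alpha)
\end{aligned}
\end{equation}
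have types $-1,0,1,2$. Let $N$ be the first matrix if $\beta<\alpha$, and the second if $\beta>\alpha$. In either case the interval in \eqref{good} contains $[-\beta,\pi-\beta]$, and $N$ solves \eqref{ODE} by Proposition \ref{prop:alg}.

\medskip\noindent\emph{Existence and the formulas.}
Factor $(w_{j-1},w_j,w_{j+1},w_{j+2})=V\Phi$ with $\Phi=\diag(\varphi_{j-1},\dots,\varphi_{j+2})$. Up to the order of rows and columns, $V$ is a direct sum of two blocks of the form $\left(\begin{smallmatrix}1&1\\-i\lambda&i\lambda\end{smallmatrix}\right)$. Thus $V=\bigO(z^{1/2})$ and $V^{-1}=\bigO(1)$. Uniformly in $\Omega_j(\delta)$ we obtain
\begin{equation}\label{Nasy}
 N=\Big(I+\frac Ez\Big)V\Phi+\bigO(z^{-1})\Phi=\big(I+\bigO(z^{-1})\big)V\Phi .
\end{equation}
By \eqref{Aw}, the matrix $\acal^\pm$ in \eqref{Masy} is obtained from $V\Phi$ by a signed permutation of columns. For $j=0,\dots,5$ it equals, in turn,
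\begin{gather*}
 (w_{-1},w_0,w_1,-w_2),\qquad(-w_3,w_0,w_1,-w_2),\qquad(-w_3,-w_4,w_1,-w_2),\\
 (-w_3,-w_2,-w_5,w_4),\qquad(-w_3,w_6,-w_5,w_4),\qquad(w_7,w_6,-w_5,w_4).
\end{gather*}
The same signed permutation of the columns of $N$ gives a solution satisfying \eqref{Masy}. It is the matrix in (a) when $\beta<\alpha$, and the matrix in (b) when $\beta>\alpha$.

\medskip\noindent\emph{Uniqueness.}
This is the standard argument. By \eqref{Nasy}, $N$ is invertible, so any solution with the asymptotics \eqref{Nasy} is $NS$ for a constant matrix $S=(S_{lm})_{l,m=-1}^2$. Then $V\Phi S\Phi^{-1}V^{-1}=I+\bigO(z^{-1})$, and so $\Phi S\Phi^{-1}\to I$ in $\Omega_j(\delta)$. This forces $S_{ll}=1$. It also forces $S_{lm}=0$ whenever $\rho_l>\rho_m$ somewhere in $(-\beta,\pi-\beta)$.

For $l\ne m$, the difference $\rho_l-\rho_m$ is a nonzero multiple of $\sin\phi$, $\cos\phi$ or $\sin(\phi\pm\alpha)$. None of these vanishes at $\phi=-\beta$, because $\beta\ne\alpha$. Each therefore takes both signs on $(-\beta,\pi-\beta)$, an interval of length $\pi$. Hence $S=I$. \qed

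\end{document}
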